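# Repeated Term-Modal Announcements for Computing on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An announcement in dynamic term-modal logic makes sense on networks of every size. This paper asks what can be computed by repeating one such announcement for as long as it is true, and then evaluating one formula. The network is commonly known, its $n$ agents are unnamed and see only their neighbors' properties, and the formulas may mention auxiliary properties that nobody in fact has. We show that on complete networks, exactly the polynomial-time queries can be computed. On almost all networks, exactly the queries computable in time $2^{O(n)}$ can. Both cases include threshold updates with rational thresholds, although the language has no counting quantifier. We also show that deciding whether at least half of all agents have a property requires maximum degree $\sqrt n/(\log n)^{O(1)}$, and that degree $O(\sqrt n\log n)$ suffices on suitable networks.

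## 1 Introduction

Logics for social networks typically describe one step of a social process by a formula or an action model. Occhipinti Liberman and Rendsvig [21] use *dynamic term-modal logic* ($\mathsf{DTML}$, [20]) for this purpose. Its announcements are *principled*: the same action model applies whatever the number of agents. They also point to an apparent limit. The threshold update of [3], where an agent adopts a behavior once a given fraction of her neighbors has it, seems to call for a generalized quantifier such as Rescher's.

A principled announcement may, however, be made more than once. The muddy children reason about numbers without mentioning any, by repeating one statement of ignorance. This raises the question of the present paper: *which updates can be computed by repeating one principled announcement, and how does the answer depend on the network?*

We answer it for commonly known networks in which each agent sees the properties of her neighbors only. A protocol consists of one sentence, announced until it becomes false, and one output formula. Both may mention finitely many auxiliary properties. Nobody has these, but that is not commonly known. With $n$ the number of agents, the results are as follows.

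- On stars, no protocol computes a threshold update with threshold strictly between $0$ and $1$ (Prop. 1).
- On complete networks, protocols compute exactly the polynomial-time queries (Thm. 1).
- On a class containing almost all networks, they compute exactly the queries computable in time $2^{O(n)}$ (Thm. 2).
- The maximum degree needed to decide the majority of the whole population is $\sqrt n$, up to polylogarithmic factors. The lower bound holds for all networks, and one explicit family attains it (Thm. 3).

These results concern expressive power: the protocols for Thms. 2 and 3 may run for exponentially many rounds.

Sec. 2 reviews earlier work, defines protocols and illustrates them on threshold problems. Sec. 3 proves the three theorems. Sec. 4 closes with open questions.

## 2 Models and Languages for Repeated Announcements

The literature on repeated announcements falls roughly into two groups. One treats iteration over arbitrary or purpose-built Kripke models. Miller and Moss [19] show that iterated relativization is undecidable. Van Benthem [4] relates announcement limits to the inflationary fixed points studied in [7]. Klein and Rendsvig [18] simulate Turing machines by iterated action models. Closest to this paper, Stan and Lin [23] study iterated announcements for unboundedly many agents. They prove undecidability by letting worlds stand for configurations of a counter machine, using a model built for the purpose and a language with arithmetic on agent indices.

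The other group starts from the muddy children puzzle, whose history is told in [8]. In particular, Gierasimczuk and Szymanik [10] represent worlds by counts and determine which generalized quantifiers in the father's announcement make the puzzle solvable.

We borrow both ideas, worlds as configurations and worlds as counts. Here, however, the network dictates the model, the agents have neither names nor an order, and the input is spread over the agents of the actual world. To our knowledge, the computable queries have not been characterized in such a setting. The form of Thm. 2 follows Hella, Kolaitis and Luosto [13], who capture complexity classes on almost all structures. The distinction between input and auxiliary properties parallels that between input and other states in population protocols [1].

### 2.1 Term-Modal Logic and Observation Models

A **network** is a finite non-empty graph $G=(A,N)$ with $N$ irreflexive and symmetric. We write $n$ for $|A|$ and $N(a)$ for the set of neighbors of $a$. Logarithms are to base $2$.

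**Definition 1.** Given a finite set of unary predicates, with $P$ among them, the **language** is
$$\varphi::=P(x)\mid N(x,y)\mid x\doteq y\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_x\varphi\mid\forall x\varphi .$$
A **color** is a set of predicates, and a **world** over $G$ assigns a color to each agent. The **observation model** $M(G)$ contains all worlds, interprets $N$ by the edges of $G$ in each of them, and has $w\sim_a v$ iff $w$ and $v$ agree on $N(a)$. Under a valuation $g$ of the variables, $K_x\varphi$ holds at $w$ iff $\varphi$ holds under $g$ at every world $v\sim_{g(x)}w$ of the model. The other clauses are those of first-order logic, and $\hat K_x$ abbreviates $\neg K_x\neg$.

This is the constant-free part of the language of [21]. The model $M(G)$ arises when agents who know only the network perform one learning update, in the sense of [6, 21], on all atomic properties.

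### 2.2 Dynamics: Protocols and Queries

Fix a finite set $\mathsf P$ of **input predicates**. An **input** on $G$ is an interpretation of $\mathsf P$. A **query** $F$ assigns to each network and input a relation of fixed arity on the agents, invariantly under isomorphism. Unary queries describe updates of properties, binary queries describe updates of the network, and nullary queries are yes/no questions.

**Definition 2.** A **protocol** consists of a finite set of **auxiliary predicates**, a sentence $\varphi$ and a formula $\psi(\bar y)$, both over the input and auxiliary predicates. On $G$, let $M_0=M(G)$, and let $M_{t+1}$ be the restriction of $M_t$ to the worlds satisfying $\varphi$ in $M_t$. Write $W_t$ for the set of worlds of $M_t$.

A world is **blank** if all auxiliary predicates are empty in it. We identify inputs with blank worlds. The protocol **stops** on input $w$ in round $t$ if $w\in W_t\setminus W_{t+1}$, and its **output** is then $\{\bar a: M_t,w\vDash\psi(\bar a)\}$. It **computes** $F$ on $G$ if it stops on every input $w$ with output $F(G,w)$.

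In the terms of [21], the one-event action model with precondition $\varphi$ is applied for as long as it is applicable. No facts change along the way. The formula $\psi$ then serves as a postcondition, the same for all agents.

### 2.3 Thresholds without a Counting Quantifier

The **majority query** asks whether at least $n/2$ agents have $P$. The **threshold query** $F_\theta$ returns the agents $a$ with at least $\theta|N(a)|$ neighbors that have $P$.

**Example 1 (Appraisals).** Each of $n$ colleagues has seen everybody's appraisal except her own, so the network is complete. Let $P$ mean "passed". The manager repeats, while it is true, that somebody passed, somebody failed and nobody knows her own result:
$$\varphi:=\exists xP(x)\wedge\exists x\neg P(x)\wedge\forall x\big(\hat K_xP(x)\wedge\hat K_x\neg P(x)\big).$$
By induction, $W_t$ consists of the worlds where between $t$ and $n-t$ agents passed. If $i$ agents passed, the manager stops in round $t=\min(i,n-i)$. Then $\psi:=\forall x(\neg P(x)\to K_x\neg P(x))$ holds iff $i=n-t$, that is, iff $i\ge n/2$. So this protocol computes majority on complete networks, with no auxiliary predicates.

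The example depends on the network. In a **star**, one center is adjacent to all other agents, the leaves, and there are no further edges.

**Proposition 1.** *For $0<\theta<1$, no protocol computes $F_\theta$ on all stars.*

*Proof.* Let the protocol use $k$ variables, and fix a star. Call two worlds *alike* if the center has the same color in both, and each color is had by equally many leaves in both or by at least $k$ leaves in both. Call $(w,g)$ and $(w',g')$ alike if, in addition, the valuations agree on equalities, on which variables denote the center, and on the colors of the agents denoted.

Suppose $W_t$ is closed under likeness. We show by induction on formulas in the $k$ variables that alike pairs in $M_t$ satisfy the same ones. Atoms and connectives are immediate. For a quantifier, the other variables occupy at most $k-1$ leaves, so an unoccupied leaf of a given color exists in $w$ iff one exists in $w'$. For $K_x$ with $x$ the center, the accessible worlds arise by recoloring the center, and equal recolorings give alike pairs. For $K_x$ with $x$ a leaf, the accessible worlds are all those in $W_t$ with the same color at the center. A permutation of the leaves taking $g$ to $g'$ takes each such world $v$ to such a world $v'$, with $(v,g)$ and $(v',g')$ alike.

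Hence $W_{t+1}$ is closed under likeness too. So alike inputs stop in the same round, with the same verdict on the center. With sufficiently many leaves, an input where exactly $k$ leaves have $P$ is like one where exactly $k$ leaves lack it, while $F_\theta$ separates them. ∎

## 3 Embedding Computations in Repeated Announcements

The constructions below compute in worlds that are not actual: a fact is recorded by removing the world that stands for it. We treat complete networks first. We then develop a simulation for networks with a certain definable structure, and apply it to random and to sparse networks. Bound variables in abbreviations are always chosen fresh.

### 3.1 Complete Networks

We use that alternating two-way multihead finite automata accept exactly the polynomial-time languages [5, 17]. We may assume that on a word of length $n$, the heads stand in the gaps $0,\dots,n$, start in gap $0$, and read the letter or end marker on either side. We may also assume that each move shifts at most one head, by one gap. The *accepted* configurations form the least set that contains each existential configuration with some successor in the set, and each universal configuration with all successors in the set.

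**Theorem 1.** *A query is computed by some protocol on all complete networks iff its restriction to complete networks is computable in polynomial time.*

*Proof.* Fix a protocol. Every permutation of $A$ preserves every $M_t$. So the truth of a subformula at a world and valuation depends only on the number of agents of each color, the colors of the agents denoted by the variables, and the equalities among those agents. There are polynomially many such descriptions. Each semantic clause can be evaluated on them in polynomial time, as a quantifier has $n$ instances and $K_x$ only recolors $x$. Each round up to the stopping round removes all worlds with some vector of color counts, so there are polynomially many rounds. The output is therefore computable in polynomial time.

Conversely, let $F$ be computable in polynomial time. The *input color* of an agent is her set of input predicates. Order the input colors, and describe an input by the word listing the agents' input colors in increasing order. Whether a tuple is in the output of $F$ depends only on this word and on the *type* $\tau$ of the tuple, meaning its input colors and equalities. For each of the finitely many types $\tau$, take an automaton for the words on which $F$ returns some tuple of type $\tau$, and one for the complement. Form the disjoint union of these automata, with start states $s_\tau^+$ and $s_\tau^-$.

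Use auxiliary predicates $H_i$ for each head $i$, $Q_s$ for each state $s$, and $Q_*$. A *configuration world* is one where

- exactly one agent, the *clerk*, has a $Q$-predicate, and she has just one, of the form $Q_s$;
- each $H_i$ contains, with any agent, all agents of smaller input color.

It represents the configuration with state $s$ and head $i$ in gap $|H_i|$. The letters next to that head are the greatest input color in $H_i$ and the least outside it, with an end marker where there is none. So the applicable moves are first-order definable. A shift to the right adds to $H_i$ an agent of least input color outside it, and a shift to the left deletes one of greatest input color inside it. Call such an agent *eligible*.

For a map $f$ on colors, put
$$\langle y:f\rangle\xi:=\bigvee_\kappa\Big(\kappa(y)\wedge\hat K_y\big(f(\kappa)(y)\wedge\xi\big)\Big),$$
where $\kappa(y)$ says that $y$ has color $\kappa$. On a complete network, this says that the world obtained by recoloring $y$ with $f$ is still present and satisfies $\xi$. For a move $\mu$ from $s$ to $s'$ that shifts head $i$, put
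$$\mathit{gone}_\mu:=\exists x\exists y\big(\mathit{clerk}(x)\wedge\mathit{eligible}_\mu(y)\wedge\langle x:Q_s\mapsto Q_*\rangle\langle y:\text{flip }H_i\rangle\neg\langle x:Q_*\mapsto Q_{s'}\rangle\top\big).$$
If $\mu$ shifts no head, omit the parts about $y$. For a start state $s$, put $\mathit{gone}_s:=\exists x\neg\langle x:\text{add }Q_s\rangle\top$. Let $\varphi$ be false exactly at

1. existential configuration worlds with $\mathit{gone}_\mu$ for some applicable $\mu$;
2. universal configuration worlds with $\mathit{gone}_\mu$ for all applicable $\mu$;
3. blank worlds satisfying $\bigwedge_\tau(\mathit{gone}_{s^+_\tau}\vee\mathit{gone}_{s^-_\tau})$.

Worlds where somebody has $Q_*$ are never removed. So $\mathit{gone}_\mu$ says that one of the worlds obtained by carrying out $\mu$ has been removed. By induction on rounds, every removed configuration world represents an accepted configuration. By induction on the definition of acceptance, all worlds representing an accepted configuration are eventually removed.

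Thus, on each input and for each $\tau$, exactly one of the two start configurations has its worlds removed. The protocol therefore stops, and $\psi(\bar y):=\bigvee_\tau(\tau(\bar y)\wedge\mathit{gone}_{s_\tau^+})$ defines the output of $F$. ∎

### 3.2 Scaffolds and Fixed Points

In a complete network, one epistemic step changes one agent. In other networks, a step can change a large set of agents while keeping another large set fixed. Two such sets can serve as registers, if their contents can be compared.

**Definition 3.** A **scheme** consists of finitely many auxiliary predicates, called **marks**, and first-order formulas $\alpha(x)$, $\beta(x)$, $\lambda(x)$, $\rho(x)$, $x<y$ and $\gamma_1(x,y),\dots,\gamma_c(x,y)$ over $N$ and the marks. A **scaffold** of $G$ is an interpretation $\pi$ of the marks under which:

- **(S1)** $\alpha$ and $\beta$ define single agents $a$ and $b$; $\lambda$ and $\rho$ define sets $L\subseteq N(a)\setminus N(b)$ and $R\subseteq N(b)\setminus N(a)$; and all marked agents are in $N(a)\cap N(b)$.
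- **(S2)** There is an **outsider**: an agent none of whose neighbors is marked or in $L\cup R$.
- **(S3)** $<$ linearly orders $A$, and there is at least one **rung**: a pair $(l,r)\in L\times R$ with $r$ the immediate successor of $l$ in $L\cup R$.
- **(S4)** For $Z=L$ and for $Z=R$, the map $v\mapsto(\{u\in Z:\gamma_j(v,u)\})_{j\le c}$ is injective on $A$.

The **width** $m$ of $\pi$ is its number of rungs. The structure $B(G,\pi)$ has universe $A\sqcup\{0,1\}^m$. Its relations are the set $A$, the relation $N$, the marks, and the linear order that lists the agents by $<$ and then the strings lexicographically.

Being a scaffold is a first-order property. An element of $B(G,\pi)$ can be **written on** $Z\in\{L,R\}$ with predicates $U_0,\dots,U_c$, as follows. For an agent $v$, let $U_0$ be empty on $Z$, and for $j\geq 1$ let $U_j$ hold of the $u\in Z$ with $\gamma_j(v,u)$. For a string, let $U_0$ hold on all of $Z$, let $U_1$ hold exactly of the $Z$-ends of those rungs at whose position the string has a $1$, and leave the other predicates empty. With $k$ copies of these predicates we write $k$-tuples.

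An **induction** is a list of first-order formulas $\chi_1,\dots,\chi_h$ in the variables $u_1,\dots,u_k$, over the vocabulary of $B(G,\pi)$ and $k$-ary symbols $X_1,\dots,X_h$. Its stages are
$$X_i^0=\emptyset,\qquad X_i^{t+1}=X_i^t\cup\{\bar p:(B(G,\pi),\bar X^t)\vDash\chi_i(\bar p)\}.$$

**Definition 4.** Given a scheme and an induction, take as auxiliary predicates the marks, the predicates for writing $k$-tuples, and $J_0,\dots,J_h$. Consider a world whose marks form a scaffold $\pi$ and which has a tuple $\bar p$ written on $L$.

- It is a **link world** $(\pi,\bar p,\bar q)$ if $J_0$ holds on all of $R$ and the tuple $\bar q$ is written on $R$.
- It is a **fact world** $(\pi,\bar p,i)$, for $1\le i\le h$, if $J_i$ holds on all of $R$.

In both cases, auxiliary predicates hold nowhere else, and the input predicates are arbitrary.

There are mutually exclusive first-order sentences $\mathit{link}$, $\mathit{fact}_i$ and $\mathit{blank}$ defining these kinds of worlds and the blank ones. Moreover, every quantifier-free statement in $B(G,\pi)$ about the written entries and about agents held in variables is first-order expressible in the world. Agents are decoded by (S4), and strings are compared rung by rung.

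With $\mathit{ok}:=\mathit{link}\vee\bigvee_i\mathit{fact}_i$, put
$$\Diamond_R\,\xi:=\exists x\exists y\big(\alpha(x)\wedge\beta(y)\wedge\hat K_x(\mathit{ok}\wedge\alpha(x)\wedge\beta(y)\wedge\xi)\big),$$
and define $\Diamond_L$ likewise with $\hat K_y$ in place of $\hat K_x$.

At a link or fact world, $\Diamond_R$ leads to link or fact worlds with the same agents $a$ and $b$, since the variables are read *de re*. The marks of both worlds then lie in $N(a)$, where the worlds agree, so the scaffold is the same. As $L\subseteq N(a)$, the tuple $\bar p$ is the same. As $R\cap N(a)=\emptyset$, every content of $R$ allowed by Def. 4 occurs in some $\sim_a$-related world of $M_0$. Thus $\Diamond_R$ rewrites $R$ and keeps $L$. Symmetrically, $\Diamond_L$ rewrites $L$ and keeps $R$.

For a quantifier-free statement $\eta(\bar p,\bar q,\bar y)$, put
$$\langle\eta\rangle\xi:=\Diamond_R\big(\mathit{link}\wedge\eta\wedge\Diamond_L(\mathit{link}\wedge\bar p=\bar q\wedge\xi)\big).$$
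This replaces the tuple on $L$ by some $\bar q$ satisfying $\eta$, and then asserts $\xi$.

**Definition 5.** Let $\xi$ be a first-order formula in the vocabulary of the induction. Besides $u_1,\dots,u_k$, it may contain variables $\bar y$ that denote agents and are never bound. Its **translation** $\xi^*$ reads $u_j$ as $p_j$. It expresses atoms without $\bar X$ directly, commutes with the connectives, and has
$$(\exists u_j\,\xi)^*:=\Big\langle\bigwedge_{i\ne j}q_i=p_i\Big\rangle\xi^*,\qquad (X_i(\bar v))^*:=\langle\bar q=\bar v\rangle\neg\Diamond_R\,\mathit{fact}_i .$$
For any term-modal sentence $\sigma$, let
$$\varphi_\sigma:=\bigwedge_i(\mathit{fact}_i\to\neg\chi_i^*)\wedge(\mathit{blank}\to\neg\sigma).$$

**Lemma 1.** *Let $\varphi_\sigma$ be announced repeatedly on $G$. For every scaffold $\pi$ and round $t$:*

1. *All link worlds are in $W_t$, and a fact world $(\pi,\bar p,i)$ is in $W_t$ iff $\bar p\notin X_i^t$.*
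2. *At a link or fact world $(\pi,\bar p,\cdot)$ of $M_t$, the formula $\xi^*(\bar y)$ holds iff $(B(G,\pi),\bar X^t)\vDash\xi(\bar p,\bar y)$.*

*Proof.* Claim 1 holds for $t=0$. Given Claim 1 for $t$, we prove Claim 2 for $t$ by induction on $\xi$. All link worlds are present, so $\langle\eta\rangle$ has the effect described above. This settles the quantifier case. For $X_i(\bar v)$, the translation writes the value of $\bar v$ on $L$ and says that the accessible fact worlds for this tuple and $i$ have been removed. By Claim 1, this holds iff the tuple is in $X_i^t$. The other cases are immediate.

Finally, $\varphi_\sigma$ is true at link worlds. By Claim 2, it is false at a remaining fact world $(\pi,\bar p,i)$ iff $\chi_i(\bar p)$ holds at stage $t$. This gives Claim 1 for $t+1$. ∎

Lemma 1 gives the computation access to the network, but not to the actual input, since an epistemic step forgets the input outside one neighborhood. We therefore let the computation display candidates one at a time, and let the announcement fail when a displayed candidate fits the actual world.

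Fix a scheme and a number $e\ge1$, and call an $e$-tuple $\bar d$ of strings an **index**. Let $\mathit{Sel}$ be a property of the structures $B(G,\pi)$. Let $T_i(\bar d,s,\bar y)$ be finitely many relations on them, each between an index, a string and a tuple of agents. Assume that all these are isomorphism-invariant and computable in time polynomial in $|B(G,\pi)|$.

**Lemma 2.** *There are an induction, a sentence $\mathit{on}$ and formulas $\mathit{show}_i(\bar y)$ with the following property. Let $G$ have exactly one scaffold $\pi$ satisfying $\mathit{Sel}$, and let $\varphi_\sigma$ be announced, for any $\sigma$. Say that round $t$* **displays** *$\bar d$ if, in $M_t$,*

- *$\mathit{on}$ holds exactly at the link worlds of $\pi$ where $p_1$ is a string, and*
- *at these worlds, $\mathit{show}_i(\bar y)$ holds iff $T_i(\bar d,p_1,\bar y)$, for each $i$.*

*Then every index is displayed in some round, and in a round that displays no index, $\mathit{on}$ is false everywhere.*

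*Proof.* On finite ordered structures, every polynomial-time query is first-order definable from the least fixed point of a positive first-order formula [15, 24]. So there are formulas $\chi_1,\dots,\chi_{h-1}$ from whose final stages $\mathit{Sel}$ and the $T_i$ are first-order definable. The first-order sentence $\mathit{stable}$, saying that none of these formulas adds a new tuple, holds exactly when the final stages have been reached. Add a relation $X_h$ with the rule
$$\mathit{cur}(\bar d):=\mathit{stable}\wedge\mathit{Sel}\wedge\text{``}\bar d\text{ is the lexicographically least index not in }X_h\text{''}.$$
For $\pi$, the formula $\mathit{cur}$ holds of each index in turn, and of nothing before or afterwards. For other scaffolds it never holds. Put
$$\mathit{on}:=\mathit{link}\wedge\big(u_1\notin A\wedge\exists\bar d\,\mathit{cur}(\bar d)\big)^*,\qquad \mathit{show}_i(\bar y):=\big(\exists\bar d\,(\mathit{cur}(\bar d)\wedge T_i(\bar d,u_1,\bar y))\big)^*.$$
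Choose $k$ large enough for all these formulas, and pad the relations to arity $k$ with dummy arguments. The claim follows from Lemma 1. ∎

The display is visible from blank worlds. For every blank $w$ and string $s$, there is a link world of $\pi$ with $p_1=s$ and the same input predicates as $w$. By (S2):

> (∗) Every outsider considers this link world possible at $w$.

Put $\mathit{see}\,\xi:=\exists z\hat K_z(\mathit{on}\wedge\xi)$. At a blank world of $M_t$, then, $\mathit{see}\,\top$ holds iff round $t$ displays an index. If it displays $\bar d$ and $T_i$ does not depend on $s$, then $\mathit{see}\,\mathit{show}_i(\bar y)$ holds iff $T_i(\bar d,\bar y)$.

### 3.3 Almost All Networks

A class contains **almost all** networks if its share of the networks on $\{1,\dots,n\}$ tends to $1$. The next lemma uses two known ideas: the vertices of a random graph are told apart by their edges to a few landmarks [2], and unary predicates suffice to define an order in a random structure [16].

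**Lemma 3.** *There is a scheme for which almost all networks have a scaffold of width at least $n/50$.*

*Proof.* The marks are $\Lambda_1,\dots,\Lambda_5,C_1,\dots,C_5$. Let $\Lambda=\bigcup_i\Lambda_i$, and call $N(v)\cap\Lambda$ the *trace* of $v$. The formulas of the scheme express the following definitions.

- Order $\Lambda$ block by block. Within $\Lambda_i$, put $u$ before $v$ if $N(u)\cap C_i\supsetneq N(v)\cap C_i$. Compare agents lexicographically by their traces.
- Let $z$ be the agent with empty trace and $a',b'$ the two agents with trace $\Lambda$. Let $U$ consist of the other agents that are adjacent to exactly one of $a',b'$ and not to $z$.
- Let $a$ be whichever of $a',b'$ is adjacent to the least member of $U$, let $b$ be the other, and break their tie by $a<b$.
- Let $L=U\cap N(a)$ and $R=U\cap N(b)$. Let $\gamma_1(v,u)$ be $N(v,u)$, and let $\gamma_2(v,u)$ say that $v$ is $z$.

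Choose edges independently with probability $1/2$, and fix three agents $z,a',b'$. We find marks for which they play these roles. Each event below has probability $1-o(1)$.

First reveal the set $U$, and the set $D$ of other agents adjacent to both $a',b'$ and not to $z$. Do not yet reveal which of $a',b'$ each member of $U$ is adjacent to. We have $|U|\ge n/5$ and $|D|\ge n/9$. Put $h=\lceil\frac12\log n\rceil$, and let $\Lambda_1,\dots,\Lambda_5$ be the first five blocks of $h$ members of $D$.

Next reveal the remaining edges at $\Lambda$. For $i\le5$ and $1\le j\le h$, call a member of $D\setminus\Lambda$ a *witness* if her neighbors in $\Lambda_i$ are exactly its first $j$ members. There is no witness with probability at most $(1-2^{-h})^{n/10}\le e^{-\sqrt n/20}$. So all witnesses exist. Let $C_i$ contain one for each $j$. This makes the order on $\Lambda$ linear.

Two distinct agents, not both among $z,a',b'$, have equal traces with probability at most $2^{-(5h-2)}\le4n^{-5/2}$. So $a',b'$ are the only two agents with equal traces, and $<$ is linear. Thus (S1) holds, and $z$ is an outsider.

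The order on $U$ is now determined. Reveal which of $a',b'$ each member of $U$ is adjacent to. After its least member, $U$ contains at least $n/10-1$ disjoint consecutive pairs. Each is a rung with probability $1/4$, independently. So there are at least $n/50$ rungs.

For (S4), we argue without conditioning. Let $Z$ be $U\cap N(a')$ or $U\cap N(b')$, and let $u,v\neq z$ be distinct. Each agent outside $\{u,v,z,a',b'\}$ has probability at least $1/16$ of being in $Z$ and adjacent to exactly one of $u,v$, independently of the others. So $\gamma_1$ fails to separate some such pair on $L$ or on $R$ with probability at most $2n^2(15/16)^{n-5}$. The agent $z$ is singled out by $\gamma_2$. ∎

Let $\mathcal G$ be the class of networks that have a scaffold of width at least $n/50$ for this scheme and have no non-trivial automorphism. Almost all graphs have no such automorphism [9], so $\mathcal G$ contains almost all networks. It does not depend on any query. We obtain:

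**Theorem 2.** *A query is computed by some protocol on all networks in $\mathcal G$ iff its restriction to $\mathcal G$ is computable in time $2^{O(n)}$.*

*Proof.* For a fixed protocol, $M(G)$ has $2^{O(n)}$ worlds. Each round up to the stopping round removes at least one, and can be evaluated in time $2^{O(n)}$. This gives the upper bound, on all networks.

Conversely, let $F$ be computable on $\mathcal G$ in time $2^{O(n)}$. Call a scaffold *wide* if $m\ge n/50$. Its *code* is the adjacency matrix followed by the marks, both listed in the order $<$ that it defines. Let $\mathit{Sel}$ say that $\pi$ is wide and that its code is lexicographically least among those of the wide scaffolds of $G$. For wide $\pi$ we have $2^n\le|B(G,\pi)|^{50}$. So $\mathit{Sel}$ is decidable in polynomial time by first checking the width and then trying all $2^{10n}$ markings.

If two scaffolds have the same code, the bijection matching their orders is an automorphism of $G$ that takes one to the other. Hence every $G\in\mathcal G$ has exactly one scaffold satisfying $\mathit{Sel}$.

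Take $e=50|\mathsf P|+1$. For a wide scaffold, the first $|\mathsf P|n$ bits of an index $\bar d$ describe an input $w_{\bar d}$ by means of $<$, and every input is so described. For $P\in\mathsf P$, let $T_P(\bar d,y)$ say that $y$ has $P$ in $w_{\bar d}$. Let $T_0(\bar d,\bar y)$ say that the algorithm for $F$, run on the ordered copy of $(G,w_{\bar d})$ and cut off at its time bound, returns $\bar y$. For scaffolds that are not wide, let these relations be empty. They are computable in time polynomial in $|B(G,\pi)|$.

Apply Lemma 2, and take the protocol with announcement $\varphi_\sigma$ and output formula $\psi$, where
$$\sigma:=\mathit{see}\,\top\wedge\forall y\bigwedge_{P\in\mathsf P}\big(P(y)\leftrightarrow\mathit{see}\,\mathit{show}_P(y)\big),\qquad\psi(\bar y):=\mathit{see}\,\mathit{show}_0(\bar y).$$
An input $w$ satisfies $\sigma$ iff the current round displays an index $\bar d$ with $w_{\bar d}=w$. Some round does. The protocol stops in the first such round, with output $F(G,w)$. ∎

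So on almost all networks, one repeated sentence computes $F_\theta$ for any given rational $\theta$. Another computes the eventual adopters under that threshold, and a third decides whether the network has a Hamiltonian cycle. By the time hierarchy theorem, there are even questions about the number of agents alone that protocols answer on $\mathcal G$ but not on complete networks, although agents see more in the latter.

### 3.4 Sparse Networks and Majority

The protocols of Thm. 2 use the stopping round to identify the input. In a sparse network there are too few rounds for that.

**Lemma 4.** *For each protocol there is a constant $c$ such that, on networks with $n\ge2$ agents and maximum degree $\Delta$, it never stops after round $(n2^\Delta)^c$.*

*Proof.* An *entry* consists of a subformula $K_x\xi$ of $\varphi$, a valuation $g$ of its free variables, and a coloring of $N(g(x))$. Its *depth* is the modal depth of $K_x\xi$. It is *set* in round $t$ if $\xi$ holds under $g$ at all worlds of $M_t$ that extend the coloring. The number $E$ of entries is $(n2^\Delta)^{O(1)}$. At a world of $M_t$, the truth of a subformula of modal depth at most $j$ is determined by the world, the valuation, and which entries of depth at most $j$ are set.

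Consider an interval of rounds in which no entry of depth below $j$ changes. For an entry of depth $j$, the formula $\xi$ keeps its truth value at each surviving world. Since worlds are only removed, the entry stays set once it is set. So the interval splits into at most $E+1$ intervals in which no entry of depth at most $j$ changes.

With $d$ the modal depth of $\varphi$, the rounds therefore split into at most $(E+1)^d$ intervals in which no entry changes. Hence some $t<(E+1)^d$ lies in the same interval as $t+1$. Then $\varphi$ holds throughout $M_{t+1}$, and no further world is ever removed. ∎

The lower bound also uses a form of the multi-switching lemma, due to Håstad [12] and Rossman [22], which we take from [11, Thm. 1.1]. A *$p$-random restriction* treats each variable independently: it leaves it free with probability $p$, and otherwise sets it to $0$ or $1$ with equal probability. Fix $d$, and let a function be computed by an AND–OR formula of depth $d+1$ and size at most $S$, with $S\geq2$. Then its restriction has decision-tree depth at least $h$ with probability at most $(p\cdot O((\log S)^d))^h$.

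The upper bound adapts the folklore device from circuit complexity of guessing the sums of about $\sqrt n$ blocks.

**Theorem 3.**

1. *For each protocol there is a constant $c$ such that every sufficiently large network on which it computes majority has maximum degree at least $\sqrt n/(\log n)^c$.*
2. *There is a protocol that computes majority on an infinite family of connected networks with maximum degree $O(\sqrt n\log n)$.*

*Proof of 1.* Let the protocol compute majority on $G$, with $n$ large. Put $D=\max(\Delta,\log n)$, and assume $D\le\sqrt n$, as we are otherwise done. By Lemma 4, the protocol stops by round $t^*=2^{O(D)}$.

View inputs as elements of $\{0,1\}^A$. For $t\le t^*$, define Boolean functions $\mathit{stop}_t(w)$ and $\mathit{out}_t(w)$ by evaluating $\neg\varphi$ and $\psi$ at $w$. In doing so, read each outermost subformula $K_x\xi$ as "$\xi$ holds at all worlds of $M_t$ that agree with $w$ on the neighbors of $x$". This makes sense for all inputs and agrees with truth in $M_t$ when $w\in W_t$. The output on $w$ is therefore $\mathit{out}_t(w)$, for the least $t$ with $\mathit{stop}_t(w)=1$. Under a fixed valuation, each such subformula depends only on the bits in one neighborhood.

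Put each agent into a set $I$ independently with probability $1/D$. A given neighborhood contains $j$ or more members of $I$ with probability at most $\binom\Delta jD^{-j}\le1/j!$. For $j=\lceil\log n\rceil$, this is $o(1/n)$. So we may fix a set $I$ with $|I|\ge n/(2D)$ that meets every neighborhood in at most $\log n$ agents. Fix the bits outside $I$ so that the numbers of ones and zeros differ by at most one.

Each outermost modal subformula now depends on at most $\log n$ bits, and so has a disjunctive normal form with at most $n$ terms. Expanding the quantifiers turns $\mathit{stop}_t$ and $\mathit{out}_t$ into AND–OR formulas of constant depth and size $n^{O(1)}$, with constants depending only on the protocol.

Apply a $p$-random restriction to the bits in $I$. Take $p=(\log n)^{-c'}$, with $c'$ a constant so large that the bound in the switching lemma is at most $2^{-h}$. Take $h=\lceil\log(8(t^*+1))\rceil=O(D)$. With probability at least $3/4$, all $2(t^*+1)$ functions then have decision trees of depth less than $h$.

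Call the absolute difference between the numbers of fixed ones and fixed zeros the *imbalance*. As $|I|\ge\sqrt n/2$, we have $p|I|/\sqrt{|I|}\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ at least $p|I|/2$ bits stay free and the imbalance is at most $p|I|/4$. Fix a restriction with all these properties.

Let $t$ be least such that $\mathit{stop}_t$ is not identically $0$ under this restriction. It exists because the protocol stops. Follow a branch of its tree to the value $1$, and then a compatible branch of the tree for $\mathit{out}_t$. This fixes fewer than $2h$ further bits and determines the output. But majority is determined only if the number of free bits is at most the imbalance. Hence
$$p|I|/2-2h\le p|I|/4+2h.$$
So $pn/(2D)\le p|I|\le16h=O(D)$, which gives $D=\Omega(\sqrt{pn})$. For large $n$ this exceeds $\log n$, so $D=\Delta$ and the bound follows.

*Proof of 2.* For $k\ge4$, let $m=k\lceil\log(k+1)\rceil$. The network $G_k$ has the following agents:

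- five special agents $a,a',b,b',b''$;
- $l_1,\dots,l_m$ and $r_1,\dots,r_m$;
- *tellers* $z_i$ and *voters* $v_{ij}$, for $2\le i\le k$ and $1\le j\le i$.

Its edges are $aa'$, $bb'$ and $b'b''$; all $al_i$ and $br_i$; all $l_ir_j$ with $i\le j$; and all $v_{ij}z_i$ and $v_{ij}l_j$. The network is connected, $n=\Theta(k^2)$, and $\Delta\le m+k+1=O(\sqrt n\log n)$.

We give a scheme without marks. The only agents of degree one are $a'$ and $b''$, and only the latter has a neighbor of degree two. So the special agents are first-order definable, uniformly in $k$. Hence so are $L=\{l_i\}_i$, $R=\{r_i\}_i$, the voters and the tellers. Inclusion between neighborhoods across $L$ and $R$ orders both sets by index, and $r_i$ is the least neighbor of $l_i$ in $R$. The index of $z_i$ is the greatest $j$ such that $z_i$ and $l_j$ have a common neighbor.

Give $l_i$, $r_i$ and $z_i$ the *address* $(i,i)$, give $v_{ij}$ the address $(i,j)$, and give the special agents $(1,1)$. Addresses are definable, with numbers represented by members of $L$. There are nine *kinds* of agents, counting each special agent as a kind, and an agent is determined by her address and kind. Let $<$ compare addresses lexicographically and then kinds, with $l_i$ before $r_i$. Let $\gamma_1(v,u)$ and $\gamma_2(v,u)$ say that the index of $u$ is the first and the second coordinate of the address of $v$, respectively. Let nine further formulas give the kind of $v$. The empty marking is then the unique scaffold. It has width $m$, and every teller is an outsider.

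A *tally* consists of a bit for each non-voter and a number $n_i\in\{0,\dots,i\}$ for each teller $z_i$. It is *correct* for an input if the bits say which non-voters have $P$, and exactly $n_i$ neighbors of $z_i$ have $P$, for each $i$. The bits occupy at most $4m$ places and the numbers at most $m$. So with $e=5$, and reading $n_i$ modulo $i+1$, every index describes a tally and every tally is described. Let $\mathit{Sel}$ be always true, and define:

- $T_0(\bar d)$: the bits and numbers of the tally sum to at least $n/2$.
- $T_1(\bar d,y)$: $y$ is a non-voter whose bit is $1$.
- $T_2(\bar d,s,y)$: $y\in Y_i(s)$ for some $i$. Here $Y_i(s)=\{v_{ij}:j\le i,\ s_j=1\}$ if this set has $n_i$ members, and $Y_i(s)=\{v_{ij}:j\le n_i\}$ otherwise.

As $s$ varies, $Y_i(s)$ ranges over exactly the $n_i$-element subsets of $N(z_i)$. Apply Lemma 2, and let $\sigma$ be the conjunction of $\mathit{see}\,\top$ and
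$$\forall y\big(\neg\mathit{voter}(y)\to(P(y)\leftrightarrow\mathit{see}\,\mathit{show}_1(y))\big),$$
$$\forall x\Big(\mathit{teller}(x)\to\hat K_x\big(\mathit{on}\wedge\forall y(N(x,y)\to(P(y)\leftrightarrow\mathit{show}_2(y)))\big)\Big).$$

Suppose an index is displayed. The first of these formulas says that its bits are correct. In the second, the step along $\sim_{z_i}$ preserves $P$ on $N(z_i)$ and, by (∗), reaches every string $s$. So it says that exactly $n_i$ neighbors of each $z_i$ have $P$. Thus $\varphi_\sigma$ fails at the input in the first round that displays its correct tally. The sets $N(z_i)$ partition the voters, so $\psi:=\mathit{see}\,\mathit{show}_0$ then gives the majority. ∎

## 4 Final Remarks

In observation models, and with auxiliary properties available, the power of one repeated announcement depends sharply on the network. It captures polynomial time on complete networks and time $2^{O(n)}$ on almost all networks, while it cannot compute fractional thresholds on stars. So the suspicion of [21] that threshold updates need a generalized quantifier is borne out for protocols that must work on every network. On almost all networks, repetition can replace the quantifier.

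Several questions remain. The networks in Thm. 3 are built for the purpose, and we do not know whether a protocol computes majority on random networks of degree $n^{1/2+\varepsilon}$. The lower bound concerns one-event action models, where time is the only public record, and does not cover repeated public *questions*, whose answers accumulate. Finally, Example 1 uses no auxiliary properties. It would be interesting to know exactly which queries can be computed without them.

## References

1. Angluin, D., Aspnes, J., Diamadi, Z., Fischer, M.J., Peralta, R.: Computation in networks of passively mobile finite-state sensors. Distributed Computing 18 (2006)
2. Babai, L., Erdős, P., Selkow, S.M.: Random graph isomorphism. SIAM J. Comput. 9 (1980)
3. Baltag, A., Christoff, Z., Rendsvig, R.K., Smets, S.: Dynamic epistemic logics of diffusion and prediction in social networks. Studia Logica 107 (2019)
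4. van Benthem, J.: Rational dynamics and epistemic logic in games. Int. Game Theory Review 9 (2007)
5. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)
6. Christoff, Z., Hansen, J.U., Proietti, C.: Reflecting on social influence in networks. J. Logic, Language and Information 25 (2016)
7. Dawar, A., Grädel, E., Kreutzer, S.: Inflationary fixed points in modal logic. ACM Trans. Comput. Logic 5 (2004)
8. van Ditmarsch, H.: History of the muddy children puzzle. arXiv:2606.13703 (2026)
9. Erdős, P., Rényi, A.: Asymmetric graphs. Acta Math. Acad. Sci. Hungar. 14 (1963)
10. Gierasimczuk, N., Szymanik, J.: A note on a generalization of the muddy children puzzle. In: TARK XIII (2011)
11. Harsha, P., Molli, T., Shankar, A.: Criticality of AC⁰-formulae. In: CCC (2023). arXiv:2212.08397
12. Håstad, J.: On the correlation of parity and small-depth circuits. SIAM J. Comput. 43 (2014)
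13. Hella, L., Kolaitis, Ph.G., Luosto, K.: Almost everywhere equivalence of logics in finite model theory. Bull. Symbolic Logic 2 (1996)
14. Immerman, N.: Descriptive Complexity. Springer (1999). A textbook account of [15, 24]
15. Immerman, N.: Relational queries computable in polynomial time. Information and Control 68 (1986)
16. Kaufmann, M., Shelah, S.: On random models of finite power and monadic logic. Discrete Math. 54 (1985)
17. King, K.N.: Alternating multihead finite automata. Theoret. Comput. Sci. 61 (1988)
18. Klein, D., Rendsvig, R.K.: Turing completeness of finite, epistemic programs. arXiv:1706.06845 (2017)
19. Miller, J.S., Moss, L.S.: The undecidability of iterated modal relativization. Studia Logica 79 (2005)
20. Occhipinti Liberman, A., Achen, A., Rendsvig, R.K.: Dynamic term-modal logics for first-order epistemic planning. Artificial Intelligence 286, 103305 (2020)
21. Occhipinti Liberman, A., Rendsvig, R.K.: Dynamic term-modal logic for epistemic social network dynamics (extended version). arXiv:1908.09658 (2019)
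22. Rossman, B.: Criticality of regular formulas. In: CCC (2019)
23. Stan, D., Lin, A.W.: Regular model checking approach to knowledge reasoning over parameterized systems. In: AAMAS (2021). arXiv:2102.04361
24. Vardi, M.Y.: The complexity of relational query languages. In: STOC (1982)
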